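# Unanimous actions and hidden disagreement in a CODA model coupled with pollution: the threshold 5/6

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the continuous opinion and discrete action (CODA) model coupled with a pollution dynamics of Couthures, Mongaillard, Varma, Lasaulce and Morărescu. We ask whether agents who always act alike end up thinking alike, and show that the answer changes at the coupling $\beta=5/6$, on every graph in which each agent has a neighbor. For $\beta\le5/6$, eventually unanimous actions force the opinions to synchronize, provided that the initial opinions avoid a countable set. For every $\beta>5/6$ and suitable pollution parameters, exponentially many stable limit cycles share the same unanimous actions, and only one of them is synchronized. For almost every $\beta>5/6$, every decay rate and suitable pollution thresholds, there is an open set of initial states on which the actions are unanimous and periodic while the opinions are almost surely chaotic. An explicit example illustrates the hidden disagreement.

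## I. Introduction

In most models of opinion dynamics, individuals read the opinions of their neighbors. In CODA models, which go back to Martins [1], they only see binary choices. A consensus-type version was studied in [2], and quantized communication is known to obstruct consensus in related protocols [3]. In [4] (see also [5]), the model of [2] was coupled with a pollution level that the agents both produce and observe. When the weight $\beta$ of the pollution signal exceeds $1/2$, the actions may oscillate forever, and simulations show limit cycles and chaos.

The analysis of these oscillations in [4] assumes that all opinions are equal, as does the bifurcation analysis of a continuous-time variant in [6]. Convergence to equal opinions is proved in [7] for certain continuous signals, without an environment. For the CODA model itself, constant actions and a constant signal determine the limiting opinions [2], [4].

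In this paper we ask whether *unanimous actions imply synchronized opinions* when the actions keep changing. This decides whether an observer, who sees only actions and pollution, can verify the synchronization assumption. To our knowledge, the question has not been considered before.

Our contributions are the following:

- i) For $\beta\le5/6$, eventual unanimity makes the differences of opinion summable in time, outside a countable set of initial opinions (Theorem 1).
- ii) For every $\beta>5/6$, synchronization fails for an open set of pollution parameters and of unanimous trajectories (Theorem 2).
- iii) For almost every $\beta>5/6$ and suitable thresholds, periodic unanimous actions hide chaotic opinions, with one positive Lyapunov exponent per agent (Theorem 3).

The tools come from one-dimensional dynamics. We use cross-ratio expansion [8], the coordinates of Koenigs and Fatou [9], and the idea, familiar from homoclinic tangencies [10], of rescaling a return map to the quadratic family. Theorem 3 also relies on Jakobson's theorem [11] in the uniform form of Berger [12], and on a theorem of Blokh and Lyubich [13].

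Section II recalls the model. Section III treats $\beta\le5/6$ and Section IV treats $\beta>5/6$. Section V gives the example and Section VI concludes.

## II. Problem formulation and preliminaries

### Model description

There are $N\ge2$ agents on a fixed graph, directed or not. Agent $i$ has a neighborhood $\mathcal N_i$, an opinion $\theta_i(k)\in[-1,1]$ and an action $q_i(k)=\operatorname{sgn}\theta_i(k)$. All agents receive the signal $q_p(k)=\operatorname{sgn}(\bar p-p(k))$, where $p$ is the pollution and $\bar p$ is a threshold. In case of a tie, an action or a signal keeps its previous value.

We rescale $p$ affinely so that its equilibria under minimal and maximal emission, assumed distinct, are $0$ and $1$. If $n^+(k)$ agents take action $1$, the model of [4] reads

$$p(k+1)=\gamma p(k)+(1-\gamma)\,n^+(k)/N,\tag{1}$$

$$\theta_i(k+1)=\theta_i(k)+\big(1-\theta_i(k)^2\big)\big(f_i(k)-\theta_i(k)\big),\tag{2}$$

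where $\gamma\in(0,1)$, $\beta\in[0,1]$ and

$$f_i(k)=\beta q_p(k)+\frac{1-\beta}{|\mathcal N_i|}\sum_{j\in\mathcal N_i}q_j(k).$$

**Standing Assumption.** Every $\mathcal N_i$ is nonempty, $0<|\theta_i(0)|<1$, and $p(0)\ne\bar p$.

A state is *unanimous* if all actions have a common value $q$. As in [4], it is *fully synchronized* (FS) if all opinions are equal.

### Dynamics under unanimity

Let $\beta>1/2$, and put
$$a=2\beta-1,\qquad c=2/3.$$
A unanimous step is *aligned* if $q=q_p$ and *opposed* otherwise. It sends $x=q(k)\theta_i(k)$ to $q(k)\theta_i(k+1)$ by the map

$$A(x)=1-x^2(1-x)\quad\text{or}\quad B(x)=x^3+ax^2-a,$$

respectively. On $[0,1]$, the map $A$ decreases from $1$ to $A(c)=23/27$ and then increases back to $1$. The map $B$ is convex and increases from $-a$ to $1$, with $B(x)<x$ for $x<1$. We write $\lambda=B'(1)=3+2a$.

If $0<\bar p<1$, an opposed step leaves $q_p$ unchanged, by (1). Between two switches of the common action there are therefore $m\ge1$ aligned steps followed by $d\ge1$ opposed steps. We call $(m,d)$ a *block*. It acts on $|\theta_i|$ by

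$$T_{m,d}=-B^d\circ A^m .$$

**Definition 1.** A point $x\in(0,1)$ is *admissible* for $(m,d)$ if $B^jA^m(x)>0$ for $0\le j<d$ and $B^dA^m(x)<0$. It is admissible for a sequence of blocks if its successive images are admissible for the successive blocks.

The image of an admissible point lies in $(0,a)$. This interval contains the turning point $c$ exactly when $\beta>5/6$.

### Cross-ratios

Both $A'$ and $B'$ have two distinct real roots. Hence $A$, $\pm B$ and their compositions have negative Schwarzian derivative away from their critical points. If such a composition $h$ has no critical point in $(s,y)$, and $s<t<x<y$, then [8, Ch. IV.1]

$$\frac{|h(t)-h(s)|\,|h(y)-h(x)|}{|h(x)-h(t)|\,|h(y)-h(s)|}\le\frac{(t-s)(y-x)}{(x-t)(y-s)}.\tag{3}$$

## III. Analysis of the model for $\beta\le5/6$

The block maps can expand distances by arbitrarily large factors, so a direct contraction argument is not available. We use instead the shape of the set of opinions that produce a given sequence of actions.

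### A. Opinions that produce the same actions

In this subsection $0<a\le2/3$. We fix an infinite sequence of blocks $(m_n,d_n)_{n\ge1}$. Let $R_n$ be the composition of the first $n$ block maps, with $R_0$ the identity.

**Lemma 1.** *Let $y\in(0,a)$ be admissible for the sequence. There are points $0=l_0<l_1<\dots<y$ such that, for $n\ge1$,*
$$R_n'>0\ \text{ on }(l_{n-1},y],\qquad R_n(l_{n-1})=-1,\qquad R_n(l_n)=0 .$$
*A point $x\in(0,y)$ is admissible for the first $n$ blocks if and only if $x>l_n$.*

*Proof.* By induction, $R_{n-1}$ maps $(l_{n-1},y]$ with positive derivative onto $(0,R_{n-1}(y)]\subset(0,c)$. The first application of $A$ has negative derivative there. Its image has the form $[u,1)$ with $u>c$.

Each remaining application of $A$ or $B$ in the block fixes $1$ and has positive derivative on the interval reached so far. For $B$, this holds because $y$ is admissible. Thus $R_n$ maps $(l_{n-1},y]$ with positive derivative onto $(-1,R_n(y)]$, and we let $l_n$ be its zero. All intermediate images are positive, so a point of this interval is admissible for the first $n$ blocks exactly when $R_n(x)>0$. ∎

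**Proposition 1.** *Suppose that $(m_n)$ is bounded and that $x'<x<y$ in $(0,a)$ are admissible for the sequence. Then the step-by-step orbits of $x$ and $y$ satisfy $\sum_k|x(k)-y(k)|<\infty$.*

*Proof.* The map $h_n=B^{d_n-1}A^{m_n}R_{n-1}$ gives the value just before the $n$th switch. By the proof of Lemma 1, it maps $[l_{n-1},y]$ into $[0,1]$ without interior critical points. Moreover, $h_n(l_{n-1})=1$ and $h_n(l_n)=z$, where $z$ is the zero of $B$ in $(0,1)$.

Apply (3) to $l_{n-1}<l_n<x<y$. Since $l_n<x'$, we get
$$\delta_n:=|h_n(y)-h_n(x)|\le\frac{l_n-l_{n-1}}{(1-z)(x-x')^2}.$$
The right-hand side telescopes, so $\sum_n\delta_n<\infty$.

It remains to bound the differences at the other times. On $[0,1]$ we have $|B'|\le5$ and $|A'|\le1$. The aligned steps of block $n+1$ therefore contribute at most $5m_{n+1}\delta_n$.

Since $B^{-1}$ is concave and increasing, the Lipschitz constant of $B^{-j}$ on $[0,1]$ is
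$$L_j=\prod_{i=1}^jB'\big(B^{-i}(0)\big)^{-1}.$$
These constants are summable, because $B^{-i}(0)\to1$ and $B'(1)>1$. The opposed steps of block $n$ contribute at most $\delta_n\sum_{j\ge0}L_j$. ∎

### B. Synchronization of the opinions

**Theorem 1.** *Let $0\le\beta\le5/6$, and fix the graph, $\gamma$, $\bar p$ and $p(0)$. There is a countable set $E$ such that every eventually unanimous trajectory with $\theta_i(0)\notin E$ for all $i$ satisfies*
$$\sum_{k\ge0}\ \max_{i,j}|\theta_i(k)-\theta_j(k)|<\infty .$$

*Proof.* Each $\theta_i(k)$ is the image of $\theta_i(0)$ under one of countably many nonconstant polynomials. Given any countable set $E_0$, we can thus choose $E$ so that no $|\theta_i(k)|$ ever lies in $E_0$. We put $0$ in $E_0$. Then (2) gives $0<|\theta_i(k)|<1$ for all $k$.

*Finitely many switches.* In this case $p$ is eventually monotone, so all $f_i(k)$ eventually equal one constant $f$. From then on,
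$$\theta_i(k+1)-f=\theta_i(k)^2(\theta_i(k)-f).$$
If $|f|<1$, the opinions converge geometrically to $f$. If $|f|=1$, the numbers $f\theta_i$ increase to $1$ under iteration of $A$. At a late time, any two of them satisfy $c<x\le y\le A^n(x)$ for some $n$. Hence
$$\sum_k\big(A^k(y)-A^k(x)\big)\le\sum_k\big(A^{k+n}(x)-A^k(x)\big)\le n.$$

*Infinitely many switches.* This requires $\beta>1/2$, since otherwise $qf_i\ge0$ and a unanimous action never changes. It also requires $0<\bar p<1$, since otherwise $q_p$ changes at most once, while $q$ only switches towards $q_p$. The trajectory thus eventually consists of blocks. Their aligned lengths are bounded: $p$ is bounded, and during aligned steps it converges geometrically to a point strictly on the other side of $\bar p$.

Given $p(0)$, the triple $\sigma=(q,p,q_p)$ just after a switch has countably many possible values. For each of them, consider the FS trajectories that start from $\sigma$ with $|\theta|=x\in(0,a)$, switch infinitely often and never meet $0$. Group these points $x$ according to the sequence of blocks that they generate.

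By Lemma 1, a point between two members of a class is admissible for their sequence. It then generates that sequence, because $\sigma$ and the past actions determine the signal. The classes are therefore disjoint intervals, and only countably many have positive length. We add the left endpoints of these to $E_0$.

Just after a unanimous switch, all $|\theta_i|$ belong to one class. If $|\theta_i|<|\theta_j|$, this class has positive length, so it contains a point $x'<|\theta_i|$. Proposition 1 now applies to the pair. ∎

## IV. Analysis of the hidden disagreement for $\beta>5/6$

We now construct periodic action sequences whose return map, near $c$, is close to a prescribed quadratic map. Throughout this section, "real holomorphic" means holomorphic and real at real arguments. Limits of holomorphic functions are locally uniform, so their derivatives converge as well.

### A. Periodic schedules

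A *schedule* is a sequence of two or four blocks, repeated periodically and starting with action $-1$. Let $P$ be its duration and $F$ the composition of its block maps. Its actions determine a unique periodic solution $p^*$ of (1).

We say that $(\gamma,\bar p)$ *realizes* the schedule if $p^*$ never equals $\bar p$ and its signal makes exactly the prescribed steps aligned. This is an open condition.

**Lemma 2.** *Suppose that the schedule is realized, and let $I$ be a set of admissible points with $F(I)\subset I$. There is a neighborhood $U$ of $p^*(0)$ such that, on every graph, each trajectory with $p(0)\in U$ and all $-\theta_i(0)\in I$ follows the schedule unanimously. Moreover,*
$$\theta_i(nP)=-F^n(-\theta_i(0)),\qquad p(k)-p^*(k)=\gamma^k\big(p(0)-p^*(0)\big).$$

*Proof.* Take the radius of $U$ smaller than $\min_k|p^*(k)-\bar p|$. While the actions follow the schedule, the formula for $p$ holds and the signal is the prescribed one. Admissibility then gives the prescribed next action. We conclude by induction on $k$. ∎

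**Lemma 3.**

1. *If $(d+1)\gamma^m<1$, the schedule $(m,d),(1,e)$ is realized by an open interval of thresholds in $(0,\gamma^{m-1})$.*
2. *Consider the schedule $(m,d),(1,e),(m',d'),(1,e')$, and put $t=e+1$, $t'=e'+1$. It is realized by some $(\gamma,\bar p)\in(0,1)^2$ if*
$$m'>m>t'\big(1+\max(d,d')\big)\quad\text{and}\quad t(m+t'+d')>t'(m'+t+d).$$

*Proof.* Let $S$ be the value of $p^*$ after the $m$ aligned steps. The blocks $(m,d),(1,e)$ receive the prescribed signal if
$$S<\bar p<\min\{S/\gamma,\ \gamma^{d+1}S+1-\gamma\}.\tag{4}$$
Since $1-\gamma^{d+1}\le(d+1)(1-\gamma)$, this interval is nonempty when $(d+1)S<1$. Statement 1 follows from $0<S<\gamma^m$.

For statement 2, let $S'$ be the value of $p^*$ after the $m'$ aligned steps. Then $(S,S')$ is the unique solution of
$$S'=\gamma^{m'}(1-\gamma^t+\gamma^{t+d}S),\qquad S=\gamma^m(1-\gamma^{t'}+\gamma^{t'+d'}S').$$
Put
$$s_1=\frac{1-\gamma^t}{\gamma^{-m'}-\gamma^{t+d}},\qquad s_2=\frac{1-\gamma^{t'}}{\gamma^{-m}-\gamma^{t'+d'}}.$$
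By the hypotheses, $s_1/s_2$ tends to $0$ as $\gamma\to0$, and to a limit greater than $1$ as $\gamma\to1$. Choose $\gamma$ with $s_1=s_2$. Then $S=S'=s_2\le t'/m$, because $\gamma^{-m}-1\ge m(1-\gamma)$. Every $\bar p$ slightly above $S$ therefore satisfies (4) for both pairs of blocks. ∎

### B. Asymptotic behavior of long blocks

Put $w_m(x)=1/(1-A^m(x))$.

**Lemma 4.** *Uniformly on $\{\operatorname{Re}w_1>4\}$, we have $w_m=w_1+2m+O(\log m)$ as $m\to\infty$. The increments $w_{m+1}(c)-w_m(c)$ lie in $[2,3]$. Near $c$, the functions $w_m-w_m(c)$ converge to a real holomorphic function $\Phi$ with*
$$\Phi(c)=\Phi'(c)=0,\qquad\Phi''(c)>0.$$

*Proof.* We have $w_{m+1}=W(w_m)$, where
$$W(w)=w+2+\frac3{w-1}+\frac1{(w-1)^2}.$$
On the half-plane $\operatorname{Re}w>4$, the map $W$ increases real parts by at least $1$. Summing the increments gives the first claim, and $w_1(c)=27/4$ gives the second.

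On the same half-plane, $|W'-1|<1$ and $W'(W^n(w))=1+O(n^{-2})$. Hence $(W^n)'$ converges to a function without zeros, positive on the real axis. The last claim follows because $w_1=1/(x^2(1-x))$ has a nondegenerate minimum at $c$. ∎

**Lemma 5.** *There are an entire function $G$ and a function $M(w)=w+b+O(1/w)$ defined near infinity, both real holomorphic jointly with $a$ near $(0,1]$, such that*
$$T_{m,d}(x)=G\!\left(\frac{\lambda^d}{M(w_m(x))}\right)\tag{5}$$
*whenever $|w_m(x)|$ is large. For $a\in(0,1]$ there is $\zeta_0>0$ with*
$$G(\zeta_0)=0,\qquad G(\lambda\zeta_0)=a,\qquad G'>0\ \text{ on }[0,\lambda\zeta_0).$$
*A point $x\in(0,1)$ to which (5) applies is admissible if the argument of $G$ lies in $(\zeta_0,\lambda\zeta_0)$.*

*Proof.* The fixed point $1$ of $B$ is repelling. Koenigs linearization [9, §8] gives an entire function $\Psi(\zeta)=1-\zeta+O(\zeta^2)$, real holomorphic jointly with $a$, such that $B(\Psi(\zeta))=\Psi(\lambda\zeta)$. Define $G=-\Psi$, and define $M$ by local inversion of $\Psi(1/M(w))=1-1/w$. This gives (5).

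Every $B$-orbit starting in $(0,1)$ reaches a nonpositive value, so $\Psi$ has a first positive zero $\zeta_0$. Then $\Psi(\lambda\zeta_0)=B(0)=-a$. For $0\le\zeta<\lambda\zeta_0$, the values $\Psi(\lambda^{-j}\zeta)$ with $j\ge1$ are positive. This proves the admissibility claim. It also gives $\Psi'(\zeta)<0$, by differentiating $\Psi(\zeta)=B^n(\Psi(\lambda^{-n}\zeta))$ for large $n$. ∎

In particular, for $u\neq0$ and locally uniformly in $(a,u)$,
$$T_{1,2j}(\lambda^{-j}u)\longrightarrow H(u):=G(u^2)\qquad(j\to\infty).\tag{6}$$

**Remark 1.** Oscillating unanimity occurs on open sets for every $\beta>1/2$, every $\gamma$ and suitable thresholds. Take $u=G(\zeta)$, with $\zeta\in(\zeta_0,\lambda\zeta_0)$, admissible for some block $(1,e)$. Take a compact interval $I\subset(0,1)$ with $T_{1,e}(u)$ in its interior. For $m=\lfloor\lambda^d/(2\zeta)\rfloor$ and $d\to\infty$, we have $T_{m,d}\to u$ uniformly on $I$. So $F=T_{1,e}T_{m,d}$ maps $I$ into its interior, and Lemmas 2 and 3 apply.

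This also shows that the set $E$ in Theorem 1 cannot be dropped. If $a\le2/3$, apply Lemma 1 to $y=\min I$. Since $F(l_2)=0$ and $F(y)>y$, there is an admissible fixed point in $(l_2,y)$. An agent placed there acts with the others but never approaches them.

### C. Rescaling to the quadratic family

From now on $a>2/3$. By Lemma 5 there is $u_*>0$ with
$$u_*^2\in(\zeta_0,\lambda\zeta_0),\qquad H(u_*)=c,\qquad H'(u_*)>0.$$
This is the only use of the hypothesis $\beta>5/6$. For a map $F$ defined near $c$, we write
$$\mathcal R_KF(\xi)=K\big(c-F(c-\xi/K)\big),$$
which is $F$ in an affine coordinate centered at $c$.

**Lemma 6.** *Let $H_j\to H$ be real holomorphic near $u_*$. Let $V(x,\tau)$ be real holomorphic near a real point $(c,\tau_0)$, with $\partial_xV(c,\cdot)\equiv0$. Suppose that $V=0$, $\partial_\tau V\ne0$ and $\partial_x^2V<0$ at that point.*

*Then there are $K_j\to\infty$ and real holomorphic functions $\tau_j(\mu)\to\tau_0$ such that, uniformly for complex $|\xi|,|\mu|\le5$,*
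$$\lambda^jV\big(c-\xi/K_j,\tau_j(\mu)\big)\to u_*,\qquad \mathcal R_{K_j}\big[H_j\big(\lambda^jV(\cdot,\tau_j(\mu))\big)\big](\xi)\to\xi^2+\mu .$$
*If $V(c,\cdot)$ is affine, then $\tau_j$ is affine and nonconstant.*

*Proof.* Let $\alpha=H'(u_*)$, and let $\hat u_j\to u_*$ be real with $H_j(\hat u_j)=c$. Put $K_j=\lambda^j\alpha|\partial_x^2V(c,\tau_0)|/2$. Define $\tau_j(\mu)$ by locally inverting
$$\lambda^jV(c,\tau)=\hat u_j-\mu/(\alpha K_j).$$
Taylor's formula in $x$ gives
$$\lambda^jV\big(c-\xi/K_j,\tau_j(\mu)\big)=\hat u_j-\frac{\xi^2+\mu+o(1)}{\alpha K_j}.$$
The image of this point under $H_j$ is $c-(\xi^2+\mu+o(1))/K_j$. ∎

**Definition 2.** A schedule is *$(\mu,\eta)$-quadratic at scale $K$* if $|\mathcal R_KF(\xi)-\xi^2-\mu|<\eta$ for complex $|\xi|\le5$, and all real $x$ with $|x-c|\le5/K$ are admissible.

### D. Stable disagreement for every $\beta>5/6$

Once $\beta$ is fixed, $F$ depends only on integers. We will use the length of one very long block as an almost continuous parameter.

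**Proposition 2.** *For all $a\in(2/3,1]$, $\mu\in[-2,0]$ and $\eta>0$, there is a $(\mu,\eta)$-quadratic schedule that is realized by some $(\gamma,\bar p)\in(0,1)^2$ and whose actions have least period $P$.*

*Proof.* We use the schedule
$$(m,2d),\ (1,2d),\ (m',2d+n_0),\ (1,2j),$$
where $n_0$ and $j$ will be fixed and $d\to\infty$. Put $J=\lambda^d$.

*First two blocks.* By (6), the function $u\mapsto T_{1,2d}(u/J)$ has a real zero $u_d\to\sqrt{\zeta_0}$. Let $X_d(w)=G(J^2/M(w))$. Then $X_d(J^2s)\to G(1/s)$, and this limit has a simple zero at $1/\zeta_0$. So there is a real $w^*\sim J^2/\zeta_0$ with $X_d(w^*)=u_d/J$. For bounded complex $\omega$, convergence of the derivatives gives
$$X_d(w^*-\omega)=\frac{u_d}J+\frac{\zeta_0^2G'(\zeta_0)\,\omega+o(1)}{J^2},$$
and then
$$J\,T_{1,2d}\big(X_d(w^*-\omega)\big)\to\kappa\omega,\qquad\kappa=\zeta_0^2G'(\zeta_0)H'(\sqrt{\zeta_0})>0 .$$

Let $m$ be the largest integer with $w_m(c)\le w^*-1$. By Lemma 4, $m\sim J^2/(2\zeta_0)$, and along a subsequence $w^*-w_m(c)\to\rho\in[1,4]$. Work along this subsequence, on a disc around $c$ where $|\Phi|<1/2$. There the map $v=T_{1,2d}\circ T_{m,2d}$ satisfies
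$$Jv(x)\to\kappa(\rho-\Phi(x)).$$

*Third block.* Since $|\arg(\rho-\Phi)|\le\pi/6$, we have $\operatorname{Re}w_1(v)\to\infty$. For fixed $\tau>0$, put $m'=\lfloor\tau J^2/2\rfloor$. Lemma 4 and (5) give
$$T_{m',2d+n_0}(v(x))\to V(x,\tau):=G\!\left(\frac{\lambda^{n_0}}{\kappa^{-2}(\rho-\Phi(x))^{-2}+\tau}\right).$$
Fix $n_0$ so large that $\tau_0:=\lambda^{n_0}/\zeta_0-(\kappa\rho)^{-2}$ exceeds $1/\zeta_0$. The denominator has a nondegenerate minimum in $x$ at $c$, and $G'(\zeta_0)>0$. Thus $V$ satisfies the hypotheses of Lemma 6 at $(c,\tau_0)$.

*Fourth block.* Apply Lemma 6 with $H_j(u)=T_{1,2j}(\lambda^{-j}u)$. Fix a large $j$, and take $K=K_j$ and $\tau=\tau_j(\mu)>1/\zeta_0$. As $d\to\infty$, we have $F\to H_j(\lambda^jV(\cdot,\tau))$. This gives the estimate in Definition 2.

For real $|x-c|\le5/K$, the arguments of $G$ in the first three blocks are close to $\zeta_0$. The three outputs are positive, being approximately $\sqrt{\zeta_0}/J$, $\kappa\rho/J$ and $\lambda^{-j}u_*$. The fourth argument is close to $u_*^2$. By Lemma 5, $x$ is admissible.

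Finally, $m'/m\to\tau\zeta_0>1$ and $d=O(\log m)$. Also $t=2d+1\to\infty$, while $t'=2j+1$ is fixed. For large $d$, Lemma 3(2) applies, and $t\ne t'$ makes $P$ the least period. ∎

**Theorem 2.** *Let $5/6<\beta\le1$, and let $r\ge2$ be an integer. For a nonempty open set of $(\gamma,\bar p)\in(0,1)^2$, the model has, on every graph, $r^{N-1}$ distinct asymptotically stable limit cycles with the same unanimous actions and the same pollution. Exactly one of these cycles is FS.*

*Proof.* Choose $\mu\in(-2,0)$ such that $0$ has least period $r$ under $\xi^2+\mu$ [8, Ch. II]; for $r=2$, take $\mu=-1$. This attracting cycle persists under small perturbations. Proposition 2 therefore gives a realized schedule whose map $F$ has an attracting $r$-cycle $C$ in the interior of its admissible set.

Apply Lemma 2 to a small forward invariant neighborhood of $C$. All $r^N$ points of $(-C)^N\times\{p^*(0)\}$ are asymptotically stable periodic points. Since the actions have least period $P$, each orbit contains exactly $r$ of them. Only the diagonal orbit is FS. ∎

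**Corollary 1.** *Fix any graph. Eventual unanimity implies $\max_{i,j}|\theta_i(k)-\theta_j(k)|\to0$, for all $\gamma,\bar p,p(0)$ and almost all initial opinions, if and only if $\beta\le5/6$.*

### E. Hidden chaos for almost every $\beta>5/6$

The next result produces quadratic windows in $a$ near any given value. Their distance to that value is at most a fixed multiple of their length.

**Proposition 3.** *Let $a_0\in(2/3,1)$ and $\eta>0$. There exist a scale $K$, a nonconstant real affine function $\tau(\mu)$, positive numbers $\epsilon_n\to0$, and schedules $(m_n,d_n),(1,e_n)$ with $d_n\le m_n\to\infty$, with the following property. At $a=a_0+\epsilon_n\tau(\mu)$, the $n$th schedule is $(\mu,\eta)$-quadratic at scale $K$ for all $\mu\in[-5,5]$. The estimate in Definition 2 also holds for complex $|\mu|\le5$.*

*Proof.* Let $\lambda_0,\zeta_0,G,H$ refer to $a_0$. Put $J=\lambda_0^d$ and $a=a_0+\tau/(dJ)$, with $\tau$ complex and bounded. As $d\to\infty$,
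$$\lambda^d=J+2\tau/\lambda_0+o(1).$$
Let $m$ be the least integer with $w_m(c)\ge J/\zeta_0$. By Lemmas 4 and 5, along a subsequence there is a real $\rho$ such that
$$M(w_m(x))=J/\zeta_0+\rho+\Phi(x)+o(1).$$
Replacing $a_0$ by $a$ changes $G$ by $O(1/(dJ))=o(1/J)$ near $\zeta_0$. Thus (5) gives
$$J\,T_{m,d}(x)\to V(x,\tau):=\zeta_0G'(\zeta_0)\Big(\frac{2\tau}{\lambda_0}-\zeta_0\big(\rho+\Phi(x)\big)\Big).$$
This function is affine in $\tau$ and satisfies the hypotheses of Lemma 6 at $\tau_0=\lambda_0\zeta_0\rho/2$.

For fixed $j$, (6) gives $T_{1,2(d+j)}\circ T_{m,d}\to H(\lambda_0^jV)$ wherever $V\ne0$. Apply Lemma 6 with $H_j=H$, fix a large $j$, and take $K=K_j$ and $\tau=\tau_j$. The estimate then holds for all large $d$ in the subsequence, with $\epsilon=1/(dJ)$.

For real data, the first block has argument close to $\zeta_0$ and positive output. The second has argument close to $u_*^2$. Admissibility follows from Lemma 5, since the first positive zero of $G$ is simple and depends continuously on $a$. ∎

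We use two known results. Here *acip* means absolutely continuous invariant probability measure.

**(J)** There are $\eta_0,\ell>0$ with the following property. If $g(\xi,\mu)-\xi^2-\mu$ has $C^2$ norm below $\eta_0$ on $[-4,4]^2$, then for a set of $\mu\in[-2,-1]$ of measure at least $\ell$, the map $g(\cdot,\mu)$ has an ergodic acip in $[-3,3]$ with positive Lyapunov exponent. This is the one-dimensional case of [12, Theorem 0.1], applied to $(\xi,y)\mapsto(g(\xi,\mu),0)$ after cutting off the perturbation outside $[-3,3]^2$.

**(BL)** A smooth unimodal interval map with negative Schwarzian derivative, a nondegenerate critical point and an acip is ergodic for Lebesgue measure. That is, every completely invariant measurable set has zero or full measure ([13]; see also [8, Ch. V]).

**Theorem 3.** *For Lebesgue almost every $\beta\in(5/6,1)$ and every $\gamma\in(0,1)$, there are open intervals of thresholds $\bar p>0$, arbitrarily close to $0$, with the following property. There exist intervals $I$ and $U$ of positive length, an integer $P$ and a number $\chi>0$ such that, on every graph and for every $p(0)\in U$:*

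1. *For all $\boldsymbol\theta(0)\in(-I)^N$, the actions are unanimous and $P$-periodic, and the pollution converges to a $P$-periodic sequence.*
2. *For almost all $\boldsymbol\theta(0)\in(-I)^N$ and all $i\ne j$,*
$$\lim_{n\to\infty}\frac1n\log\left|\frac{\partial\theta_i(nP)}{\partial\theta_i(0)}\right|=\chi,\qquad\limsup_{k\to\infty}|\theta_i(k)-\theta_j(k)|>0 .$$

*Proof.* Call a schedule *chaotic* if $F$ restricts to a unimodal self-map of a compact interval $I$ of admissible points, with a nondegenerate critical point and an ergodic acip $\nu$ of exponent $\chi>0$.

*Selection of $\beta$.* Apply Proposition 3 at any $a_0$, with $\eta$ small. By Cauchy's estimates, (J) applies to each of the resulting families $g=\mathcal R_KF$. Discard the values $\mu<-2+\ell/2$. For the remaining values and small $\eta$, the map $g$ is strictly convex on $[-3,3]$. It preserves the interval bounded by its larger fixed point and the other preimage of that point, and all other orbits leave $[-3,3]$. This interval carries the acip.

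Each schedule of Proposition 3 is therefore chaotic for a set of $\mu$ of measure at least $\ell/2$. The corresponding values of $a$ lie within $C_1\epsilon_n$ of $a_0$ and have measure at least $C_2\epsilon_n$, where $C_1,C_2>0$ do not depend on $n$.

For an integer $s$, let $Z_s$ be the set of $a\in(2/3,1)$ that have no chaotic schedule $(m,d),(1,e)$ with $m\ge\max(s,d)$. We have shown that no $a_0\in(2/3,1)$ is a point of outer density one of $Z_s$. By the Lebesgue density theorem, $Z_s$ is null.

Now take $a\notin\bigcup_sZ_s$ and any $\gamma$. There are chaotic schedules with $m\ge d$ and $m$ arbitrarily large. Lemma 3(1) supplies the thresholds, and Lemma 2 proves statement 1.

*Typical opinions.* Up to a countable set, the points of $I$ with Lyapunov exponent $\chi$ form a completely invariant set. It has full $\nu$-measure, hence full Lebesgue measure by (BL). With Lemma 2, this gives the first limit in statement 2.

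The measure $\nu\times\nu$ is invariant under $F\times F$ and gives no mass to the diagonal. By Poincaré recurrence, it gives no mass to the set $\mathcal A$ of pairs with $|F^n(x)-F^n(y)|\to0$. Thus $\mathcal A\cap Y^2$ is Lebesgue null, where $Y=\{d\nu/dx>0\}$.

By (BL), almost every orbit eventually stays in $Y$. Since $F$ is a nonconstant polynomial, preimages of null sets under $F\times F$ are null. Hence $\mathcal A$ is Lebesgue null, which completes the proof. (General results on asymptotic pairs can be found in [14].) ∎

## V. Numerical results

The constructions above use long periods and produce small differences of opinion. Sizeable hidden disagreement already occurs with the pollution parameters simulated in [4], which are $\gamma=1/2$ and $\bar p=3/8$ in our units.

These parameters realize the schedule $(2,2),(1,2)$, of period $7$, and every $p(0)\in(3/4,1]$ produces its signal. At $\beta=1$, direct evaluation gives the following values, rounded to four decimals.

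| Interval | Map | Images of the endpoints |
|---|---|---|
| $[0.680,\,0.710]$ | $T_{2,2}$ | $0.6112,\ 0.6048$ |
| $[0.604,\,0.612]$ | $T_{1,2}$ | $0.8258,\ 0.8295$ |
| $[0.825,\,0.830]$ | $T_{2,2}$ | $0.4872,\ 0.4768$ |
| $[0.476,\,0.488]$ | $T_{1,2}$ | $0.6894,\ 0.7094$ |

No interval contains $c$, and the first opposed step always ends in $(0.35,0.58)$. Each interval therefore consists of admissible points and is mapped monotonically into the interior of the next one, cyclically. These strict inclusions persist for $\beta$ close to $1$.

On any graph, start some agents in $[-0.710,-0.680]$ and the others in $[-0.830,-0.825]$. All agents then take the same action at every time. Yet the two groups exchange intervals every seven steps, and their opinions differ by at least $0.115$ at every multiple of $7$.

## VI. Conclusion

In the CODA model coupled with pollution, unanimous actions certify asymptotic agreement, for all pollution parameters and almost all initial opinions, exactly when $\beta\le5/6$. Above this value, a switch of action can carry an opinion past the turning point of the update rule. For suitable pollution parameters, this allows stable disagreement for every such $\beta$, and chaos behind periodic actions for almost every such $\beta$. We have not determined which initial states reach unanimity, nor whether Theorem 3 extends to every $\beta>5/6$.
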